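# Minimax rates for principal component analysis of Gaussian hybrid data with a fixed number of readings per curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the leading eigenvalue and vector loadings of hybrid functional and vector data can be estimated when each function is read, with noise, at a fixed number $m\ge2$ of independent uniform points in $[0,1]^d$. The data are centered and Gaussian, the functions are mean-square Hölder of order $\alpha\le1$, and the eigengap is bounded below. Put $\varrho_n=n^{-2\alpha/(4\alpha+d)}$. The minimax risk is $\max(n^{-1/2},\varrho_n^m)$, up to a logarithmic factor that appears only when $m\ge3$ and the second term dominates. Thus each additional reading raises the exponent, and root-$n$ estimation is possible exactly when $m\ge1+d/(4\alpha)$. The lower bound hides a sign in chains of correlations that no single subject observes in full. If the two parts of the data are instead weighted to have equal total variance, and the noise variance is unknown, the minimax risk is $\varrho_n$ for every fixed $m\ge2$.

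**KEYWORDS:** cumulants, functional data analysis, minimax lower bound, multiple data modalities, principal component analysis, sparse design

## 1 | INTRODUCTION

Many studies record both a curve and a vector of scalar measurements on each subject. Jang¹ treats the pair as one element of a product Hilbert space and analyzes its covariance operator, a method called HFV-PCA. Two outputs for each component are finite-dimensional: the eigenvalue, and the vector part of the eigenfunction, which we call the vector loadings. Following Happ and Greven,² the estimators are assembled from separate analyses of the two parts. Their error bounds are driven by the operator-norm error of the estimated functional covariance, which is slower than $n^{-1/2}$ for sparse curves. No lower bound is given.

More is known for purely functional data. Yao et al³ developed the standard smoothing approach for sparse curves. Hall et al⁴ showed that, for smooth covariances, eigenvalues can be estimated at rate $n^{-1/2}$ although eigenfunctions cannot. Recent minimax results cover eigenfunctions under random designs⁵ and eigenelements on common grids.⁶˒⁷ The closest result is corollary 3.13 of Chang and Hu.⁸ With a known mean and mixed Sobolev covariance smoothness at least $1/4$, two readings per curve give root-$n$ estimation of a fixed positive eigenvalue. The value $1/4$ is the familiar elbow for quadratic functionals.⁹˒¹⁰ In these random-design results, a fixed number $m\ge2$ of readings affects only the constants.

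In this article we show that, for Gaussian data, $m$ enters the exponent. For centered data with a uniform design, an eigengap and Hölder order $\alpha\le1$, the minimax exponent for the leading eigenvalue and vector loadings is
$$
\min\left\{\frac12,\ \frac{2m\alpha}{4\alpha+d}\right\}.
$$
For curves, the root-$n$ threshold is therefore $\alpha=1/\{4(m-1)\}$. We construct an estimator that attains this exponent and prove that no estimator has a larger one. We also show that the gain from further readings disappears if Gaussianity is dropped, or if Jang's variance-balancing weight is used and the noise variance is unknown.

The estimator combines Gaussian moment identities with products of independent unbiased estimators. Such products underlie higher-order influence functions,¹¹ spectrum estimation¹² and the correction of Chang and Hu.⁸ The lower bound is the main construction. It uses sign switching on a graph,¹³ related to the role of cycles in spectrum estimation from few entries.¹⁴ It superposes many resolutions with the coefficients of Smolyak's formula,¹⁵ and removes higher-order terms by Richardson extrapolation. Splitting a likelihood over clusters of nearby design points, combined with moment matching, was used by Shen et al.¹⁶

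Section 2 gives the model, the estimator and the theorems. Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 | METHODS

### 2.1 | Review of HFV-PCA and the sampling model

Let $Z=(Y,X)$ take values in $\mathcal H=L^2([0,1]^d)\times\mathbb R^p$, where $Y$ is a jointly measurable process and $p\ge1$. Write $\mathcal K=E(Z\otimes Z)$. Its largest eigenvalue is $\lambda$, with unit eigenfunction $\xi=(\psi,\theta)$. The targets are $\lambda$ and the vector loadings $\theta\in\mathbb R^p$.

For independent copies $Z_1,\dots,Z_n$, we observe $X_i$ and
$$
(T_{ij},W_{ij}),\qquad W_{ij}=Y_i(T_{ij})+\sigma e_{ij},\qquad j=1,\dots,m.
$$
The $T_{ij}$ are uniform on $[0,1]^d$ and the $e_{ij}$ are standard normal. They are independent of each other and of the $Z_i$. The integer $m\ge2$ is fixed and $\sigma$ is unknown. Fix $0<\alpha\le1$ and $B\ge20$. We use the following conditions.

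- **R1.** $EZ=0$, and $\sup_tEY(t)^4$, $E|X|^4$ and $\sigma^2$ are at most $B$.
- **R2.** $E\{Y(s)-Y(t)\}^2\le B|s-t|^{2\alpha}$ for all $s,t$.
- **R3.** The two largest eigenvalues of $\mathcal K$ differ by at least $1/B$.

Let $\mathcal P$ be the class of models satisfying R1 to R3, and let $\mathcal G$ be the subclass in which $Z$ is Gaussian. The minimax risks over a class $\mathcal F$ are
$$
\mathcal R_\lambda(\mathcal F)=\inf_{\hat\lambda}\sup_{\mathcal F}E|\hat\lambda-\lambda|,\qquad
\mathcal R_\theta(\mathcal F)=\inf_{\hat\theta}\sup_{\mathcal F}E\min_{\pm}|\hat\theta\pm\theta|.
$$
A statement about $\mathcal R$ applies to each of the two. Throughout,
$$
\beta=\alpha/d,\quad r=m-1,\quad Q=\lceil2/\beta\rceil,\quad \varrho_n=n^{-2\beta/(1+4\beta)},\quad v_n=\max(n^{-1/2},\varrho_n^m).
$$
Constants $c,C>0$ depend only on $(m,d,p,\alpha,B)$, and $n$ is sufficiently large.

### 2.2 | Theoretical foundation: powers of the covariance operator

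For $k$ a power of $2^d$, partition $[0,1]^d$ into $k$ equal cubes. Let $\Pi_k$ project $\mathcal H$ onto the pairs $f=(f^Y,f^X)$ with $f^Y$ constant on each cube. Put
$$
L_{ij}(f)=f^Y(T_{ij})W_{ij}+\langle f^X,X_i\rangle,\qquad S_{ij}=W_{ij}^2+|X_i|^2.
$$
A *block* is a set of order $n$ subjects. Let $\hat\mu_b$ be a block average of $S_{i1}\cdots S_{ib}$. Define $\hat H_a$ on the range of $\Pi_k$ by letting $\langle f,\hat H_ag\rangle$ be a block average of $L_{i1}(f)L_{i2}(g)S_{i3}\cdots S_{i,a+2}$. For $0\le a\le m-2$, define recursively
$$
\hat K_{a+1}=2^{-a}\left\{\frac{\hat H_a}{a!}-\sum_{j=0}^{a-1}\frac{2^j\hat\mu_{a-j}}{(a-j)!}\hat K_{j+1}\right\},\tag{1}
$$
computing the ingredients on disjoint blocks.

**Lemma 1.** *Over $\mathcal G$, for $1\le a\le m-1$ and $f,g$ in the range of $\Pi_k$,*
$$
E\hat K_a=\Pi_k\mathcal K^a\Pi_k,\qquad \operatorname{Var}\langle f,\hat K_ag\rangle\le C\|f\|^2\|g\|^2/n.
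$$
*For $a=1$ this holds over $\mathcal P$.*

The products inside $\mathcal K^a$ are not projected, so they incur no smoothing bias. This is the benefit of the extra readings.

### 2.3 | Estimation

1. Choose powers $k_1\le k_0\le k$ of $2^d$ with $k_1\asymp n^{1/4}$, $k_0\asymp n$ and $k\asymp n^2v_n^2$. Write $\Pi=\Pi_{k_0}$ and $\bar\Pi=I-\Pi$.

2. On a pilot block, let $\tilde{\mathcal K}$ be the symmetric part of $\Pi_{k_1}\hat K_1\Pi_{k_1}$, with leading eigenpair $(\tilde\lambda,\tilde\xi)$. Let $\Gamma$ be the circle $|z-\tilde\lambda|=1/(2B)$.

3. On the range of $\Pi$, put $\tilde R=(z-\tilde{\mathcal K})^{-1}$ and consider the operators
$$
\begin{gathered}
M_j=\Pi\mathcal K(\bar\Pi\mathcal K)^j\Pi,\qquad M'=\Pi\mathcal K(\bar\Pi\mathcal K)^{r-1}(\Pi_k-\Pi)\mathcal K\Pi,\\
D=\sum_{j=0}^{r-1}z^{-j}M_j-\tilde{\mathcal K},\qquad G=\sum_{h=0}^{Q-1}\tilde R(D\tilde R)^h,\qquad F(z)=G+z^{-r}GM'G.
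\end{gathered}
$$

4. Substitute $\bar\Pi=I-\Pi$ and expand. Then $F(z)$ is a sum of a bounded number of products
$$
B_0\mathcal K^{a_1}B_1\cdots\mathcal K^{a_h}B_h,\qquad 1\le a_i\le m-1,\tag{2}
$$
where each $B_i=\Pi_kB_i\Pi_k$ is known given the pilot. Replace each occurrence of $\mathcal K^a$ by a copy of $\hat K_a$ computed on fresh blocks. Call the result $\hat F(z)$.

5. Let $\mathbf e_1,\dots,\mathbf e_p\in\mathcal H$ be the coordinate vectors of the vector part. Compute
$$
\hat U_h(f)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\Gamma z^h\langle f,\hat F(z)\tilde\xi\rangle\,dz,\qquad \hat a=\max\{\hat U_0(\tilde\xi),1/2\}.
$$
Set $\hat\lambda=\hat U_1(\tilde\xi)/\hat a$ and $\hat\theta_j=\hat U_0(\mathbf e_j)/\hat a^{1/2}$. Project these onto $[0,2B]$ and the unit ball, respectively. Return zero if $\hat F$ is undefined somewhere on $\Gamma$.

### 2.4 | Asymptotic results

**Theorem 1.** *Uniformly over $\mathcal G$,*
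$$
E|\hat\lambda-\lambda|+E\min_\pm|\hat\theta\pm\theta|\le C\max\{n^{-1/2},\,n^{-2m\alpha/(4\alpha+d)}\}.
$$

**Theorem 2.** *We have $\mathcal R(\mathcal G)\ge cn^{-1/2}$. If $4\alpha(m-1)<d$, then also*
$$
\mathcal R(\mathcal G)\ge c\,n^{-2m\alpha/(4\alpha+d)}(\log n)^{-(m-2)(m+1)}.
$$
*These bounds hold even if $\sigma=1$ is known.*

Together, the theorems show that $\mathcal R(\mathcal G)=O(n^{-1/2})$ if and only if $4\alpha(m-1)\ge d$. Their statements about $\lambda$ also hold for $p=0$, that is, for ordinary functional PCA.

To describe the lower bound, we link $m+1$ disjoint regions of the domain by a chain of correlations and change the sign of the last link. This moves $\lambda$ and $\theta$. Every subject misses a region, so the sign can be learned only by joining readings that lie close together. We then superpose chains at many resolutions so that the information in all but very rare configurations of close readings cancels.

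Jang¹ recommends analyzing $(Y,\omega^{1/2}X)$ with a weight that equalizes the variances of the two parts. The population version of that weight is $\omega=E\|Y\|^2/E|X|^2$. Let $\mathcal G^\omega$ consist of the Gaussian models that satisfy R1, R2 and $\min(E\|Y\|^2,E|X|^2)\ge1/B$, and for which R3 holds after weighting. Over this class, the targets are those of the weighted data.

**Theorem 3.** *For every fixed $m\ge2$, with $\sigma$ unknown, $\mathcal R(\mathcal G^\omega)\asymp\varrho_n$.*

Finally, we record a benchmark showing that the Gaussian assumption cannot be omitted from Theorem 1. Its lower bound is the classical argument for quadratic functionals,⁹˒¹⁰ and its root-$n$ case parallels Chang and Hu.⁸

**Proposition 1.** *For every fixed $m\ge2$, $\mathcal R(\mathcal P)\asymp\max(n^{-1/2},\varrho_n^2)$.*

## 3 | EXAMPLES

Table 1 evaluates the exponents. Its second row corresponds to a class containing three-dimensional random fields with exponential covariance. Over that class, two readings do not permit root-$n$ estimation and three do.

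**TABLE 1** Minimax exponents, $-\lim_n\log\mathcal R/\log n$

| $d$ | $\alpha$ | $\mathcal G$, $m=2$ | $\mathcal G$, $m=3$ | $\mathcal G$, $m=4$ | $\mathcal P$, any $m$ | $\mathcal G^\omega$, any $m$ |
|---|---|---|---|---|---|---|
| 1 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/3 |
| 3 | 1/2 | 2/5 | 1/2 | 1/2 | 2/5 | 1/5 |
| 1 | 1/10 | 2/7 | 3/7 | 1/2 | 2/7 | 1/7 |

## 4 | CONCLUSION

For centered Gaussian hybrid data under a uniform design, each reading contributes one factor $\varrho_n$ to the minimax risk of the leading eigenvalue and vector loadings, up to logarithms, until the parametric rate is reached. A weight fixed in advance permits this gain. The variance-balancing weight does not when the noise variance is unknown.

The logarithmic gap for $m\ge3$ remains open, as do the cases of an unknown mean or design density. Our estimator uses $\alpha$, $B$ and many sample splits. Its purpose is to establish the rate, and we have not examined its finite-sample behavior.

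## APPENDIX: PROOFS

### A.1 | Proof of Lemma 1

Let $S=\|Z\|^2+\sigma^2$, $\mu_b=ES^b$ and $H_a=E(S^aZ\otimes Z)$. Given $Z_i$, the readings are independent, and $L_{ij}(f)$ and $S_{ij}$ have means $\langle f,Z_i\rangle$ and $\|Z_i\|^2+\sigma^2$. Hence $\hat\mu_b$ and $\hat H_a$ are unbiased for $\mu_b$ and $\Pi_kH_a\Pi_k$.

Given the design, $W_{ij}$ and $X_i$ have bounded moments of each fixed order. The second moment of a summand of $\langle f,\hat H_ag\rangle$ is therefore at most
$$
CE\big[\{f^Y(T_{i1})^2+|f^X|^2\}\{g^Y(T_{i2})^2+|g^X|^2\}\big]=C\|f\|^2\|g\|^2.
$$
For $a=0$ this uses only fourth moments, and $H_0=\mathcal K$.

For Gaussian $Z$ and small $|t|$, diagonalizing $\mathcal K$ gives
$$
E(e^{tS}Z\otimes Z)=E(e^{tS})\,\mathcal K(I-2t\mathcal K)^{-1}.
$$
The coefficient of $t^a$ gives $H_a/a!=\sum_{j\le a}2^j\mu_{a-j}\mathcal K^{j+1}/(a-j)!$, which is the population form of (1). Both claims follow by induction and independence of the blocks. ∎

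### A.2 | Proof of Theorem 1

By R2, at every resolution $k'$,
$$
\|\mathcal K^{1/2}(I-\Pi_{k'})\mathcal K^{1/2}\|\le E\|(I-\Pi_{k'})Z\|^2\le Ck'^{-2\beta}.
$$
Write each $\mathcal K$ as $\mathcal K^{1/2}\mathcal K^{1/2}$. Using $k\ge cn^2\varrho_n^{2m}$ and $n^{-2\beta}=\varrho_n^{1+4\beta}$, we obtain
$$
\|M_j\|\le C(Cn^{-2\beta})^j,\qquad\|M'\|\le Cn^{-2r\beta},\qquad
\|M_r-M'\|\le Cn^{-2\beta(r-1)}k^{-2\beta}\le C\varrho_n^m.\tag{3}
$$

**The pilot.** Lemma 1 gives $E\|\tilde{\mathcal K}-\Pi_{k_1}\mathcal K\Pi_{k_1}\|_{HS}^2\le Ck_1^2/n\le Cn^{-1/2}$. Also $\|\mathcal K-\Pi_{k_1}\mathcal K\Pi_{k_1}\|\le Cn^{-\beta/4}$. Let $\tilde\delta=\|\tilde{\mathcal K}-\mathcal K\|$, and let $\mathcal E$ be the event that $\tilde\delta$ is below a sufficiently small constant. Then
$$
\Pr(\mathcal E^c)+E(\tilde\delta^Q1_{\mathcal E})\le Cn^{-1/2}.\tag{4}
$$
Condition on a pilot in $\mathcal E$. By R3, the circle $\Gamma$ encloses $\lambda$ and no other spectral point of $\mathcal K$. It stays a fixed distance from zero and from the spectra of $\mathcal K$ and $\tilde{\mathcal K}$. Moreover $\langle\xi,\tilde\xi\rangle^2\ge1/2$.

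**Bias.** For $z\in\Gamma$, the Schur complement formula gives, on the range of $\Pi$,
$$
\Pi(z-\mathcal K)^{-1}\Pi=\Big(z-\sum_{j\ge0}z^{-j}M_j\Big)^{-1}.
$$
By (3), the terms with $j>r$ have total norm at most $Cn^{-2m\beta}\le Cv_n$. Since $2r\ge m$, we also have $\|M'\|^2\le Cv_n$. Finally, $\|D\|\le\tilde\delta+Cn^{-2\beta}$. Expanding the inverse to first order in $M'$, and then to order $Q-1$ in $D$, gives
$$
\|\Pi(z-\mathcal K)^{-1}\Pi-F(z)\|\le C(v_n+\tilde\delta^Q).\tag{5}
$$

**Variance.** By Lemma 1 and independence, $\hat F$ is unbiased for $F$. In (2), every $B_i$ has bounded norm. Each has rank at most $Cn$, except at most one, which has rank at most $Ck$.

Write each estimated factor as its mean plus an error, and expand. For unit vectors $f,g$, a term with $l\ge1$ errors has the form $\langle f,A_0E_1A_1\cdots E_lA_lg\rangle$. Here the $E_i$ are independent and each $A_i$ is a bounded deterministic product containing at least one $B_j$. Lemma 1 implies
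$$
E\|AE_ig\|^2\le C\|A\|_{HS}^2\|g\|^2/n.
$$
Applying this successively bounds the second moment of the term by
$$
Cn^{-l}\prod_{i=1}^{l-1}\|A_i\|_{HS}^2\le C(n^{-1}+kn^{-2})\le Cv_n^2.
$$

With (5), this shows that for $h\in\{0,1\}$ and $f\in\{\tilde\xi,\mathbf e_1,\dots,\mathbf e_p\}$, the statistic $\hat U_h(f)$ has conditional mean absolute error at most $C(v_n+\tilde\delta^Q)$ for
$$
\frac1{2\pi\mathrm i}\oint_\Gamma z^h\langle f,(z-\mathcal K)^{-1}\tilde\xi\rangle\,dz=\lambda^h\langle f,\xi\rangle\langle\xi,\tilde\xi\rangle.
$$
Applied to these exact values, the ratios in Step 5 equal $\lambda$ and $\pm\theta$. The denominators are bounded below and the estimators are bounded, so (4) completes the proof. ∎

### A.3 | Proof of Theorem 2

Write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. We use the method of two priors.¹⁷ Suppose the two marginal laws of the data satisfy $H\le1/2$. Suppose also that, with prior probability tending to one, a real target lies within $x/4$ of two respective numbers a distance $x$ apart. Then its minimax mean absolute error is at least $cx$. For the loadings we take the target $|\theta|$.

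The *base model* has $\sigma=1$ and $Y(t)\equiv V$, where $V$ and the first coordinate $X^{(1)}$ of $X$ are centered jointly Gaussian with variances 2 and covariance 1. The other coordinates of $X$ are zero and are ignored. Its operator $\mathcal K_0$ has nonzero eigenvalues 3 and 1.

Raising $\operatorname{Var}X^{(1)}$ by $cn^{-1/2}$ changes both $\lambda$ and $|\theta|$ by order $n^{-1/2}$, with an arbitrarily small total Kullback–Leibler divergence when $c$ is small. This proves the first bound. From now on assume $4r\beta<1$.

#### Step 1. The priors

Let $b(x)=\cos(\pi x/2)1\{|x|\le1\}$ and, for $l\in\mathbb Z^d$, let $b_{k,l}(t)=\prod_ib(k^{1/d}t_i-l_i)$. Then $\sum_lb_{k,l}^2=1$. A *sign field of resolution $k$* is $f=\sum_l\varsigma_lb_{k,l}$, with independent uniform signs $\varsigma_l$. It is symmetric in law, bounded by $2^d$, and $Ck^{1/d}$-Lipschitz.

Call $s,t$ *$k$-close* if $|s-t|_\infty<2k^{-1/d}$. Points that are not $k$-close involve disjoint sets of signs. Put $k_u=\kappa n2^u$ for $u=0,\dots,N$, where the constant $\kappa\ge1$ and $N\asymp\log n$ are chosen in Step 4. Let $\gamma_u(s,t)=Ef(s)f(t)$ at resolution $k_u$. Thus $\gamma_u(t,t)=1$, and $\gamma_u(s,t)=0$ unless $s,t$ are $k_u$-close.

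We need two sets of integer weights. For $J\subseteq\{1,\dots,r\}$ and $u_J\in\mathbb N_0^J$, with coordinate sum $|u_J|$, define
$$
w_J(u_J)=\sum_{A\subseteq J}(-1)^{|A|}1\{|u_J|+|A|\le N\},\qquad w=w_{\{1,\dots,r\}}.
$$
Summing over one coordinate telescopes. Therefore
$$
\sum_{u_j:\,j\notin J}w(u)=w_J(u_J),\qquad \sum_uw(u)=1.\tag{6}
$$
For nonempty $J$, the weight $w_J(u_J)$ vanishes unless $N-r<|u_J|\le N$.

By invertibility of a Vandermonde matrix, there are also integers $a_1,\dots,a_Q$ with
$$
a_*:=\sum_\ell a_\ell\ell^2>0,\qquad\sum_\ell a_\ell\ell^{2h}=0\quad(2\le h\le Q).\tag{7}
$$

For each $u\in\mathbb N_0^r$ and $\ell\in\{1,\dots,Q\}^r$, create $|w(u)\prod_ja_{\ell_j}|$ *chains* $\pi$ of type $(u,\ell)$. Give each the sign $s_\pi$ of $w(u)\prod_ja_{\ell_j}$. The total number of chains is $P\le CN^{r-1}$.

For $1\le j\le r$, give chain $\pi$ an independent sign field $f_{\pi j}$ of resolution $k_{u_j}$ and the amplitude
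$$
\epsilon_{\pi j}=\frac{\ell_j}{Q}\,k_{u_j}^{-\beta}\,2^{-\beta(N-|u|)/r}\le k_{u_j}^{-\beta}\le n^{-\beta}.
$$
Then
$$
\prod_{j=1}^r\epsilon_{\pi j}^2=\delta\prod_{j=1}^r(\ell_j/Q)^2,\qquad\text{where }\delta=(\kappa n)^{-2r\beta}2^{-2\beta N}.\tag{8}
$$
For $j\in\{0,m\}$, set $f_{\pi j}=\epsilon_{\pi j}=1$.

Fix nonnegative Lipschitz functions $g_0,\dots,g_m$ of unit $L^2$ norm, with disjoint supports $I_0,\dots,I_m$. Let $\Lambda_s$ be the symmetric tridiagonal matrix indexed by $0,\dots,m$, with unit diagonal and adjacent entries $1/2$, except that its $(r,m)$ entry is $s/2$. It is diagonally dominant, hence positive semidefinite.

Under prior $\pm$, draw all sign fields once. Then generate independent subjects by adding to the base model:
$$
Y_i=V_i+\eta P^{-1/2}\sum_\pi\sum_{j=0}^m\epsilon_{\pi j}\,g_jf_{\pi j}\,\zeta_{i\pi j},\qquad
(\zeta_{i\pi j})_{j=0}^m\sim N(0,\Lambda_{\pm s_\pi}).\tag{9}
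$$
The $\zeta$ vectors are independent across $(i,\pi)$ and of everything else. The constant $\eta\le1$ is small.

Given the fields, (9) is Gaussian, and the added term has pointwise variance at most $C\eta^2$. Its squared increments have mean at most $C\eta^2|s-t|^{2\alpha}$, because $k^{-\beta}\min(1,k^{1/d}|s-t|)\le|s-t|^\alpha$. Thus both priors are supported on $\mathcal G$ for small $\eta$. Let $\mathbb P_\pm$ be the marginal laws of the data. Until $\kappa$ is fixed in Step 4, constants $C$ do not depend on it.

#### Step 2. Cancellation of cumulants

Condition on the design. Join two subjects if they have $k_0$-close readings, and call the connected components *clusters*. Different clusters involve disjoint sets of signs, so their data are independent under each of $\mathbb P_\pm$.

Call a cluster *revealing* if there are a nonempty $J$ and a vector $u_J$ with $N-r<|u_J|\le N$ such that, for each $j\in J$, the cluster has two distinct readings in $I_j$ that are $k_{u_j}$-close.

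**Lemma 2.** *Each joint cumulant of order at most $2Q$ of a cluster's data differs under $\mathbb P_+$ and $\mathbb P_-$ by at most $C\delta$. The difference is zero unless the cluster is revealing.*

*Proof.* Fix a list of $h\le2Q$ data coordinates, allowing repetitions. The base model with the noise, and the individual chains, are independent, so their cumulants add. Only the chains depend on the prior. They contribute only if every entry of the list is a reading in $\bigcup_jI_j$. Let $h_j$ entries lie in $I_j$.

Let $\chi(u,s)$ be the joint cumulant of the corresponding variables $g_j(t)f_j(t)\zeta_{ij}$, for a chain with resolutions $u$ and covariance $\Lambda_s$. The difference of cumulants is
$$
(\eta P^{-1/2})^h\sum_{u,\ell}w(u)\Big(\prod_{j=1}^ra_{\ell_j}\epsilon_j(u,\ell)^{h_j}\Big)\{\chi(u,1)-\chi(u,-1)\},\tag{10}
$$
where $\epsilon_j(u,\ell)$ is the amplitude for type $(u,\ell)$.

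Suppose $h_j=0$ for some $0\le j\le m$. Reverse the signs of $f_l$ and of every $\zeta_{il}$ for $j<l\le r$. This preserves the listed variables and the law of the fields. Once coordinate $j$ is deleted, it turns $\Lambda_s$ into $\Lambda_{-s}$; when $j\ge r$, the deletion alone does so. Hence $\chi(u,1)=\chi(u,-1)$.

If $h_j$ is odd for some $1\le j\le r$, then $\chi=0$ by symmetry of $f_j$. If such an $h_j$ is even and at least 4, the sum over $\ell_j$ in (10) vanishes by (7).

It remains to treat $h_1=\dots=h_r=2$ with $h_0,h_m\ge1$. Let the two entries in $I_j$ have locations $t_j,t_j'$ and subjects $i_j,i_j'$. In the moment formula for a cumulant, any partition separating these entries contributes zero, since $Ef_j(t)=0$. Consequently,
$$
\chi(u,s)=\bar\chi(s)\prod_{j=1}^r\gamma_{u_j}(t_j,t_j').
$$
Here $\bar\chi(s)$ is the joint cumulant of the $r$ products $g_j(t_j)g_j(t_j')\zeta_{i_jj}\zeta_{i_j'j}$ and the entries in $I_0\cup I_m$. It is bounded and does not depend on $u$.

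Let $J$ be the set of $j\in\{1,\dots,r\}$ for which the two entries are distinct readings. If $J$ is empty, each argument of $\bar\chi$ involves one reading, and together these readings meet all $m+1$ regions. They cannot all belong to one subject. Independence across subjects then gives $\bar\chi=0$.

If $J$ is nonempty, (6) and (8) turn (10) into
$$
(\eta P^{-1/2})^h\,\delta\,(a_*/Q^2)^r\{\bar\chi(1)-\bar\chi(-1)\}\sum_{u_J}w_J(u_J)\prod_{j\in J}\gamma_{u_j}(t_j,t_j').
$$
The last sum vanishes unless the cluster is revealing. It is always at most $\sum_u|w(u)|\le P$ in absolute value. Since $h\ge2$, the lemma follows. ∎

#### Step 3. From cumulants to Hellinger distance

**Lemma 3.** *Given the design, the two laws of a cluster of $q$ subjects satisfy*
$$
H^2\le C^q\big(\delta^2\,1\{\text{the cluster is revealing}\}+n^{-2\beta(Q+1)}\big).
$$

*Proof.* Given the fields, the cluster's data vector $O\in\mathbb R^{q(m+1)}$ is centered Gaussian with covariance $\Sigma_0+\Delta$. Here $\Sigma_0$ is obtained by setting the amplitudes with $1\le j\le r$ to zero. It is the same under both priors because $\zeta_{i\pi0}$ and $\zeta_{i\pi m}$ are uncorrelated. Both matrices are block diagonal by subject, the spectrum of $\Sigma_0$ lies in $[c,C]$, and $\|\Delta\|\le Cn^{-\beta}$.

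Write $\varphi_\Sigma$ for the Gaussian density and $|x|_0^2=x^T\Sigma_0^{-1}x$. For $0\le t\le1$, the $x$-derivatives of $\varphi_{\Sigma_0+t\Delta}$ of order at most $2Q+2$ are bounded by $C^qe^{-0.4|x|_0^2}$. The density itself is at least $C^{-q}e^{-0.6|x|_0^2}$.

The identity $\partial_t\varphi_{\Sigma_0+t\Delta}=\tfrac12(\nabla^T\Delta\nabla)\varphi_{\Sigma_0+t\Delta}$ and Taylor's formula give the mixture densities as
$$
\varphi_\pm=\sum_{h=0}^Q\frac1{h!}E_\pm\big(\tfrac12\nabla^T\Delta\nabla\big)^h\varphi_{\Sigma_0}+O\big(C^qn^{-\beta(Q+1)}e^{-0.4|x|_0^2}\big).
$$
The coefficients of this differential operator are the Taylor coefficients, through degree $2Q$, of
$$
E_\pm e^{z^T\Delta z/2}=\exp\{\log E_\pm e^{z^TO}-z^T\Sigma_0z/2\}.
$$
There are at most $C^q$ coefficients. Each is a polynomial, of bounded degree and with boundedly many terms, in entries of $\Sigma_0$ and cumulants of order at most $2Q$. All these arguments are bounded. Lemma 2 therefore gives
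$$
|\varphi_+-\varphi_-|\le C^q\big(\delta\,1\{\text{revealing}\}+n^{-\beta(Q+1)}\big)e^{-0.4|x|_0^2}.
$$
Now use $H^2\le\int(\varphi_+-\varphi_-)^2/\varphi_-$. ∎

#### Step 4. Counting clusters

A uniform point is $k$-close to a given point with probability at most $4^d/k$. If prescribed pairs of readings form a forest, these bounds multiply, as is seen by removing leaves. Counting spanning trees shows that the expected number of clusters of size $q$ is at most
$$
\frac{n^q}{q!}\,q^{q-2}\Big(\frac{m^24^d}{\kappa n}\Big)^{q-1}\le C^qn\kappa^{1-q}.
$$

In a revealing cluster, start with the $|J|$ defining pairs. They are disjoint because they lie in different regions. Add $k_0$-close pairs, one at a time, each joining two groups of subjects not yet connected. This adds $y$ pairs, where $q-1-|J|\le y\le q-1$, and produces a forest on the readings. Any prescribed forest of this kind has probability at most
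$$
2^{-|u_J|}(4^d/k_0)^{|J|+y}\le2^{r-N}(4^d/k_0)^{q-1}.
$$
There are at most $n^q/q!$ choices of subjects and $CN^{r-1}$ choices of $(J,u_J)$. There are at most $(qm)^{2r}$ choices of defining pairs and $(Cq)^q$ sets of added pairs. Hence the expected number of revealing clusters of size $q$ is at most $C^qN^{r-1}2^{-N}n\kappa^{1-q}$.

Squared Hellinger distance is subadditive over independent clusters. Fix $\kappa$ large enough that the resulting geometric series in $q$ converges. Lemma 3 then yields
$$
H^2(\mathbb P_+,\mathbb P_-)\le CnN^{r-1}2^{-N}\delta^2+Cn^{1-2\beta(Q+1)}
\le CN^{r-1}n^{1-4r\beta}2^{-(1+4\beta)N}+o(1).
$$
Choose $N$ as the least integer with
$$
2^{(1+4\beta)N}\ge C_0\,n^{1-4r\beta}(\log n)^{r-1}.
$$
For a sufficiently large constant $C_0$, we obtain $H(\mathbb P_+,\mathbb P_-)\le1/2$. Substitution in (8) gives $\delta\ge c\varrho_n^m(\log n)^{-(r-1)}$.

Put $\nu=\eta^2/(2P)$ and $\tau_n=\nu^m\delta(a_*/Q^2)^r$. For fixed $\eta$,
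$$
\tau_n\ge c\,\varrho_n^m(\log n)^{-(m-2)(m+1)}.\tag{11}
$$

#### Step 5. Separation of the targets

Let $\mathbf 1$ be the constant function and $\mathcal L=\operatorname{span}(\mathbf1,\mathbf e_1,g_0,g_m)$. Define *ideal models* by replacing the functions $g_jf_{\pi j}$, $1\le j\le r$, in (9) by orthonormal functions orthogonal to $\mathcal L$. Let $\lambda_\pm$ and $\theta_\pm\ge0$ be their leading eigenvalues and loadings on $\mathbf e_1$. Their covariance operators are $\mathcal K_0+O(\eta^2)$, so $\lambda_\pm=3+O(\eta^2)$ and $\theta_\pm^2=1/2+O(\eta^2)$.

We first compare the actual and ideal models. In both, $Z$ is a linear combination of the listed elements of $\mathcal H$, and the Gaussian coefficients have the same covariance $\Omega_\pm$, of bounded norm. If $\mathbf G$ is the Gram matrix of those elements, then $\lambda$ is the leading eigenvalue of $\Omega_\pm^{1/2}\mathbf G\Omega_\pm^{1/2}$. With $\mathbf v$ the corresponding unit eigenvector, the loading is the $X^{(1)}$ coordinate of $\lambda^{-1/2}\Omega_\pm^{1/2}\mathbf v$.

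The ideal Gram matrix is $E\mathbf G$. Each random entry of $\mathbf G$ has variance at most $C/n$, being the integral of a bounded field whose values are independent at points that are not $k_0$-close. Perturbation of an isolated eigenpair gives
$$
|\lambda-\lambda_\pm|+\big||\theta|-\theta_\pm\big|=O_p(Pn^{-1/2})=o_p(\tau_n).\tag{12}
$$
The last step uses (11) and $4r\beta<1$.

In the ideal operator, the block on $\mathcal L$ is $\mathcal K_0+\eta^2(g_0\otimes g_0+g_m\otimes g_m)$. Chain $\pi$ has a tridiagonal block $D_\pi$ with diagonal entries $2\nu\epsilon_{\pi j}^2$ and adjacent entries $\nu\epsilon_{\pi j}\epsilon_{\pi,j+1}$. Its first coordinate is coupled to $g_0$ by $\nu\epsilon_{\pi1}$, and its last to $g_m$ by $\pm s_\pi\nu\epsilon_{\pi r}$.

On $|z-3|=1$, the Schur complement formula gives the compression of the resolvent to $\mathcal L$ as
$$
R_\pm(z)=\{z-A(z)\mp\tau(z)(g_0\otimes g_m+g_m\otimes g_0)\}^{-1},
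$$
where $A(z)$ is common to the two models. The corner entry of a tridiagonal inverse is given by its cofactor, so
$$
\tau(z)=\sum_\pi s_\pi\nu^2\epsilon_{\pi1}\epsilon_{\pi r}[(z-D_\pi)^{-1}]_{1r}
=\nu^m\sum_\pi\frac{s_\pi\prod_{j=1}^r\epsilon_{\pi j}^2}{\det(z-D_\pi)}
=\tau_n\{z^{-r}+O(Pn^{-2\beta})\}.
$$
The final equality uses (6) to (8).

We have $R_\pm=(z-\mathcal K_0)^{-1}+O(\eta^2)$ on $\mathcal L$, and the functional part of $(z-\mathcal K_0)^{-1}\mathbf e_1$ is $\mathbf1/\{(z-1)(z-3)\}$. The resolvent identity therefore yields
$$
\langle\mathbf e_1,(R_+-R_-)\mathbf e_1\rangle=\tau_n\left\{\frac{\Psi(z)}{(z-3)^2}+O(\eta^2)+o(1)\right\},\qquad
\Psi(z)=\frac{4\langle g_0,\mathbf1\rangle\langle g_m,\mathbf1\rangle}{z^r(z-1)^2}.
$$
Integrate around the circle against $1$ and against $z-\lambda_-$. This gives
$$
\begin{aligned}
\theta_+^2-\theta_-^2&=\tau_n\{\Psi'(3)+O(\eta^2)+o(1)\},\\
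(\lambda_+-\lambda_-)\theta_+^2&=\tau_n\{\Psi(3)+O(\eta^2)+o(1)\}.
\end{aligned}
$$
Since $\Psi(3)>0>\Psi'(3)$, both targets are separated by at least $c\tau_n$ once $\eta$ is fixed sufficiently small. Together with (11), (12) and Step 4, this proves the theorem. ∎

For $p=0$, delete $X$ and perturb $\operatorname{Var}V$ for the parametric bound. In Step 5, use $\mathbf1$ in place of $\mathbf e_1$ and the circle $|z-2|=1$. The double pole is then at 2, with $\Psi(z)=4\langle g_0,\mathbf1\rangle\langle g_m,\mathbf1\rangle z^{-r}$, and the eigenvalue argument is unchanged. The proof of Theorem 1 for $\lambda$ does not use $p\ge1$.

### A.4 | Proof of Theorem 3

Take $k\asymp n^{1/(1+4\beta)}$, a power of $2^d$.

**Upper bound.** On half the subjects, average
$$
\tfrac k2(W_{i1}-W_{i2})^2\,1\{T_{i1},T_{i2}\text{ lie in the same cube}\}.
$$
This estimates $\sigma^2$ with bias $O(k^{-2\beta})$ and variance $O(k/n)$. Combine it with the averages of $W_{i1}^2$ and $|X_i|^2$, truncating numerator and denominator to $[1/B,B]$. We obtain $\hat\omega$ with $E|\hat\omega-\omega|\le C\varrho_n$.

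Outside an event of probability $O(\varrho_n)$, the pair $(Y,\hat\omega^{1/2}X)$ satisfies R1 to R3 with a larger constant $B$. Its leading eigenelements are then within $C|\hat\omega-\omega|$ of the targets. Apply Theorem 1 to the remaining subjects and use $v_n\le\varrho_n$.

**Lower bound.** Put $\epsilon=\eta k^{-\beta}$. The first model is the base model with $\sigma^2=1+\epsilon^2$. The second has $\sigma^2=1$ and
$$
Y_i=V_i+\epsilon\sum_l\zeta_{il}b_{k,l},
$$
with independent standard normal $\zeta_{il}$. Both belong to $\mathcal G^\omega$ for small $\eta$.

Given the design, a subject has the same law in both models unless two of its readings are $k$-close. That event has probability at most $C/k$, and on it the Kullback–Leibler divergence is at most $C\epsilon^4$. The total divergence is at most $Cn\epsilon^4/k\le C\eta^4$.

The weights are $1$ and $1+\epsilon^2/2$. The added process has covariance operator of norm $O(\epsilon^2/k)$. Up to this error, the weighted operator is
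$$
\begin{pmatrix}2&\sqrt\omega\\ \sqrt\omega&2\omega\end{pmatrix}.
$$
At $\omega=1$, its $\lambda$ and $\theta^2$ have derivatives $3/2$ and $1/2$ in $\omega$. Both targets thus change by order $\epsilon^2\asymp\varrho_n$. ∎

### A.5 | Proof of Proposition 1

Using only two readings, the estimator involves only $\hat K_1$. Lemma 1 and Section A.2 therefore give the upper bound over $\mathcal P$. Theorem 2 gives the lower bound $cn^{-1/2}$.

For the remaining bound, take $k\asymp n^{2/(1+4\beta)}$, a power of $2^d$, and $\epsilon=\eta k^{-\beta}$. In each of the $k$ cubes, place a rescaled copy of a fixed nonzero Lipschitz bump, bounded by one and vanishing on the boundary. Let $f$ be their sum with independent uniform signs, so that $\|f\|^2=c_1$ is constant. Let $X_i^{(1)}$ be a uniform sign, let the other coordinates vanish, and set $\sigma=1$ and $Y_i=\epsilon X_i^{(1)}f_i$.

In the first model the $f_i$ are independent copies of $f$, and $\lambda=|\theta|=1$. Under the second prior all $f_i$ equal a single draw of $f$, and $\lambda=|\theta|^{-2}=1+c_1\epsilon^2$. All these models lie in $\mathcal P$ for small $\eta$.

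Given the design and the $X_i$, the cubes are independent. For a cube with $q$ readings, the two laws agree if $q\le1$. In general, each is a symmetric mixture of $N(\mu,I_q)$ with $|\mu|^2\le q\epsilon^2$. Its $\chi^2$ divergence from $N(0,I_q)$ is at most $\cosh(q\epsilon^2)-1$. Since also $H^2\le2$, the cube contributes at most $Cq(q-1)\epsilon^4$ to $H^2$.

Summing and averaging gives $H^2\le C\epsilon^4n^2/k\le C\eta^4$. The separation is of order $\epsilon^2\asymp\varrho_n^2$. ∎
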